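# A SHORT PROOF OF THE BOUNDS FOR ESTIMATING THE COST OF A METRIC k-NEAREST NEIGHBOR GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the distances of an $n$-point metric space $(X,d)$ are available through an oracle. Let $\mathtt{cost}(G)$ be the total weight of its $k$-nearest neighbor graph and $\mathtt{mst}(X)$ the weight of its minimum spanning tree. Czumaj and Sohler proved that estimating $\mathtt{cost}(G)$ within a factor $1+\varepsilon$ takes time $\widetilde\Theta_\varepsilon(n^2/k)$, and that this drops to $\widetilde\Theta_\varepsilon(\min\{nk^{3/2},n^2/k\})$ if the error may be $\varepsilon(\mathtt{cost}(G)+\mathtt{mst}(X))$.

We give short, self-contained proofs of all these bounds. Both algorithms come from one lemma on repeated importance sampling. They need no rounding of distances, no threshold graphs, and no estimate of $\mathtt{mst}(X)$. Both lower bounds come from one construction, in which the effect of adaptive queries is controlled by a union bound over forests.

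**Key words.** sublinear algorithms, nearest neighbors, importance sampling, query complexity

## 1. Introduction

The *$k$-nearest neighbor ($k$-NN) graph* $G$ of a metric space $(X,d)$ joins every point to the $k$ other points closest to it. If the metric can be accessed only one distance at a time, then constructing $G$ may take quadratically many queries. Czumaj and Sohler [10] discovered that the total edge weight $\mathtt{cost}(G)$ can be estimated much faster, and determined the complexity of this task up to logarithmic factors and the dependence on the accuracy.

Their proofs, the only ones we know of, are long. The main algorithm calls the sublinear estimator for minimum spanning trees from [9], and the lower bounds require a detailed study of a random partition conditioned on a query history. We show that both ingredients can be avoided.

### 1.1. Our results

The four theorems below are those of [10], with the same numbering and somewhat stronger conclusions. Throughout, $1\le k<n$ and $0<\varepsilon\le1$. All running times are worst case.

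**THEOREM 1.1.** *Algorithm* LargeK *runs in time $O\big(\frac{n^2\log n}{k}+\frac{n}{\varepsilon^2}\big)$. With probability at least $\frac23$, its output differs from $\mathtt{cost}(G)$ by at most $\varepsilon\cdot\mathtt{cost}(G)$.*

The bound in [10] is $O(n^2\log n/(\varepsilon^2k))$. The main algorithmic result concerns small $k$.

**THEOREM 1.2.** *Algorithm* SmallK *runs in time*
$$O\Big(\frac{nk(\sqrt k+\log n)\log^2 n}{\varepsilon^2}\Big).$$
*With probability at least $\frac23$, its output differs from $\mathtt{cost}(G)$ by at most $\varepsilon(\mathtt{cost}(G)+\mathtt{mst}(X))$.*

This time is $O(nk^{3/2}\log^3n/\varepsilon^2)$, compared with expected time $O(nk^{3/2}\log^3n\log^2k/\varepsilon^6)$ in [10]. The next two theorems show that the dependence on $n$ and $k$ is optimal up to logarithms.

**THEOREM 1.3.** *Let $\alpha\ge1$. An algorithm whose output lies in $[\mathtt{cost}(G)/\alpha,\ \alpha\cdot\mathtt{cost}(G)]$ with probability at least $\frac23$ on every $n$-point metric must make $\Omega(n^2/k)$ queries.*

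**THEOREM 1.4.** *Let $\varepsilon\le\frac12$ and $(k,\varepsilon)\ne(1,\frac12)$. An algorithm whose error is at most $\varepsilon(\mathtt{cost}(G)+\mathtt{mst}(X))$ with probability at least $\frac23$ on every $n$-point metric must make $\Omega(\min\{nk^{3/2}/\varepsilon,\ n^2/k\})$ queries.*

The hidden constants are absolute. Our lower bounds are worded differently from [10] in two boundary cases, where the original statements cannot be taken literally.

- Theorem 1.3 is stated there for additive error $\mathfrak c\cdot\mathtt{cost}(G)$. Our version covers every $\mathfrak c<1$. For $\mathfrak c\ge1$ the output $0$ is always valid, so the guarantee has to be read multiplicatively, as above.
- Theorem 1.4 fails at $(k,\varepsilon)=(1,\frac12)$. For $k=1$, rooting a minimum spanning tree at point $1$ shows that $\mathtt{cost}(G)-\mathtt{mst}(X)\le d(1,2)\le\mathtt{mst}(X)$. Hence $d(1,2)/2$ is always a valid output.

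### 1.2. Our techniques

Write $\mathtt{cost}(G)=\sum_v c(v)$, where $c(v)$ is the weight of the edges leaving $v$. Given an upper bound $U\ge c$, one can estimate this sum by sampling points in proportion to $U$ [14]. The tighter the bound, the smaller the sample. We repeat this step, as in particle filtering [12]: a cheap bound reduces $X$ to a weighted sample, on which we can afford a tighter bound, which reduces the sample again. Lemma 2.1 analyzes this process. After that, we only have to supply upper bounds, and they can be very crude.

#### 1.2.1. Algorithm for large $k$

The function $c$ is $(k+1)$-Lipschitz. Its values on $\widetilde O(n/k)$ random points therefore determine it everywhere within a factor of $5$, and one round of sampling suffices. Importance sampling also appears in [10], for the short edges, with a separate estimator for the long ones. We need no such division.

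#### 1.2.2. Algorithm for small $k$

Let $\rho_j(v)$ be the distance from $v$ to its $j$th nearest neighbor. For $g\le k$ we have
$$c(v)\le k\,\rho_{k-g}(v)+g\,\rho_k(v).$$
Even if both ranks are overshot by $g$, the right side sums to $O(gk)\cdot(\mathtt{cost}(G)+\mathtt{mst}(X))$. So about $gk$ sample points are enough. Locating a rank to within $g$ takes about $nk/g^2$ queries per point, which makes $nk^2/g$ in total. We halve $g$ until it reaches $\sqrt k$ and then evaluate the remaining points exactly.

This tradeoff between sample size and precision, with its turning point at $\sqrt k$, is from [10]. There it is implemented by estimating the size of every degree class of every threshold graph. That requires a filter, a consistency rule between classes, and sample sizes computed from an estimate of $\mathtt{mst}(X)$. Our sample sizes do not depend on the metric, and approximate values serve only to set sampling probabilities.

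#### 1.2.3. Lower bounds

We keep the hard instances of [10], in which $\sqrt k$ points are moved within some pairs of clusters. We also keep the plan of showing that few points are revealed and that few revealed points carry little information.

The first step is Theorem 5.4 of [10], whose proof uses saturated and explored vertices, free queries, and a switching argument. We replace it with a count. A run is determined by the times and outcomes of its few successful queries, so there are few possible runs, and each is unlikely. The second step is an application of Pinsker's inequality.

### 1.3. Further related work

Up to normalization, $c$ is a version of the distance to a measure of Chazal, Cohen-Steiner, and Mérigot [6], whose Lipschitz property is well known. Constant-factor approximations of that function appear in [13]. Chechik, Cohen, and Kaplan [7] derive sampling probabilities from a few base points in order to estimate the sum of all distances, which is the case $k=n-1$.

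Precision sampling [1] is another general method for estimating a sum while learning most terms only roughly. One round of importance sampling from known upper bounds is a common tool, used recently for metric TSP [2]. Locating a rank through a random sample goes back to Floyd and Rivest [11]. For $k=1$, the lower bounds are related to the hardness of finding a hidden matching [3]. Counting the leaves of a decision tree by their positive answers is a standard device.

## 2. Preliminaries

### 2.1. Model of computation and notation

The algorithm knows $X=\{1,\dots,n\}$ and obtains any distance at unit cost. Arithmetic operations and random numbers also have unit cost. Distinct points have positive distance.

Let $\rho_1(v)\le\dots\le\rho_{n-1}(v)$ be the distances from $v$ to the other points, and let $c(v)=\sum_{j=1}^k\rho_j(v)$. Linear-time selection [4] computes $c(v)$ in time $O(n)$. For functions $f,w$ on $X$ we write $f(X)=\sum_v f(v)$ and $\langle w,f\rangle=\sum_v w(v)f(v)$. Thus $\mathtt{cost}(G)=c(X)$.

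We use two textbook tools.

- *Chernoff bound* (a consequence of Bernstein's inequality [5]). If $Y$ is binomial with mean at most $\mu$ and $0<a\le\mu$, then $\Pr[|Y-\mathbf EY|\ge a]\le2e^{-a^2/(3\mu)}$.
- *Chain rule and Pinsker's inequality* [8]. The divergence $\mathrm{KL}(Q\|P)$ between two distributions of a sequence is the $Q$-expected sum of the divergences between the conditional distributions of its successive entries. The total variation distance between $P$ and $Q$ is at most $\sqrt{\mathrm{KL}(Q\|P)/2}$, with natural logarithms.

### 2.2. Repeated importance sampling

The following routine takes positive functions $U_1,\dots,U_L$ on $X$ and sample sizes $N_1,\dots,N_L$.

> **Resample**$(U_1,\dots,U_L;\,N_1,\dots,N_L)$  {Estimates $\mathtt{cost}(G)$; cf. Lemma 2.1}
>
> 1. Set $w_0(v)=1$ for all $v\in X$.
> 2. For $i=1,\dots,L$:
>    - Evaluate $U_i$ on the support of $w_{i-1}$, and set $W_i=\langle w_{i-1},U_i\rangle$.
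>    - Draw $N_i$ points independently, choosing $v$ with probability $w_{i-1}(v)U_i(v)/W_i$.
>    - Starting from $w_i=0$, add $W_i/(N_iU_i(v))$ to $w_i(v)$ for each draw of $v$.
> 3. Evaluate $c$ on the support of $w_L$, and return $\langle w_L,c\rangle$.

Put $N_0=n$. Round $i$ evaluates $U_i$ at no more than $N_{i-1}$ points. Its other work takes time $O(N_{i-1}+N_i\log n)$, using binary search for the draws. Step 3 takes time $O(nN_L)$.

**LEMMA 2.1.** *Let $B\ge\mathtt{cost}(G)$, and let $U_1,\dots,U_L$ be fixed functions with*
$$U_i\ge c\qquad\text{and}\qquad N_i\ge\frac{8L\cdot U_i(X)}{\varepsilon^2B}\qquad\text{for all }i.$$
*Then with probability at least $\frac34$, the output of* Resample *is within $\varepsilon B$ of $\mathtt{cost}(G)$.*

*Proof.* Let $Z_i=\langle w_i,c\rangle$, so that $Z_0=\mathtt{cost}(G)$ and $Z_L$ is the output. Given the first $i-1$ rounds, the expectation of $w_i(v)$ is $w_{i-1}(v)$. Hence $(Z_i)$ is a martingale, and $\mathbf E[W_i]=U_i(X)$.

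Given the same rounds, $Z_i$ is the average of $W_ic(v)/U_i(v)$ over $N_i$ independent draws. As $c\le U_i$, its conditional variance is at most
$$\frac1{N_i}\sum_v\frac{w_{i-1}(v)U_i(v)}{W_i}\Big(\frac{W_i\,c(v)}{U_i(v)}\Big)^2\le\frac{W_iZ_{i-1}}{N_i}.$$

Let $\tau$ be the first $i$ with $|Z_i-Z_0|>\varepsilon B$, or $L$ if there is none. The event $i\le\tau$ is determined by the first $i-1$ rounds and implies $Z_{i-1}\le2B$. Martingale increments are orthogonal, so
$$\mathbf E[(Z_\tau-Z_0)^2]=\sum_{i=1}^L\mathbf E\big[\mathbf 1_{i\le\tau}(Z_i-Z_{i-1})^2\big]\le\sum_{i=1}^L\frac{2B\cdot U_i(X)}{N_i}\le\frac{\varepsilon^2B^2}4.$$
If $|Z_L-Z_0|>\varepsilon B$, then also $|Z_\tau-Z_0|>\varepsilon B$. By Chebyshev's inequality this has probability at most $\frac14$. ∎

The routine never uses the value of $B$. This is why we will not have to estimate $\mathtt{mst}(X)$.

## 3. Relative error $\varepsilon$ in time $\widetilde O_\varepsilon(n^2/k)$

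> **LargeK**$(n,k,\varepsilon)$  {Error at most $\varepsilon\cdot\mathtt{cost}(G)$; cf. Theorem 1.1}
>
> 1. Draw a sample $S$ of $\lceil\frac{2n}{k+1}\ln(12n)\rceil$ independent uniform points, and compute $c$ on $S$.
> 2. For every $v\in X$, set $U(v)=\min_{s\in S}\big(c(s)+(k+1)\,d(v,s)\big)$.
> 3. Return Resample$(U;\lceil40/\varepsilon^2\rceil)$.

*Proof of Theorem 1.1.* The running time is $O(n|S|+n/\varepsilon^2)$, as claimed.

The value $c(v)$ is the minimum of $\sum_{a\in A}d(v,a)$ over all $(k+1)$-element sets $A\subseteq X$, attained by $v$ together with its $k$ nearest neighbors. By the triangle inequality,
$$|c(u)-c(v)|\le(k+1)\,d(u,v).\tag{3.1}$$

At least half of the points of the minimizing set lie within distance $2c(v)/(k+1)$ of $v$. The sample misses all of them with probability at most $e^{-|S|(k+1)/(2n)}\le\frac1{12n}$. So with probability at least $\frac{11}{12}$, every $v$ satisfies $d(v,S)\le2c(v)/(k+1)$. In that case (3.1) gives
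$$c(v)\le U(v)\le c(v)+2(k+1)\,d(v,S)\le5c(v).$$
Lemma 2.1 now applies with $L=1$ and $B=\mathtt{cost}(G)$. The total failure probability is at most $\frac1{12}+\frac14=\frac13$. ∎

## 4. Error $\varepsilon(\mathtt{cost}(G)+\mathtt{mst}(X))$ in time $\widetilde O_\varepsilon(nk^{3/2})$

Let $D=2\max_u d(1,u)$, which takes $O(n)$ time to compute. No distance exceeds $D$, and $D\le2\,\mathtt{mst}(X)$. We set $\rho_j(v)=0$ for $j\le0$ and $\rho_j(v)=D$ for $j\ge n$.

### 4.1. Nearest neighbors and the minimum spanning tree

The following observation takes the place of the clustering argument in [10, Lemma 4.5].

**LEMMA 4.1.** *For every $j\ge1$, we have $\rho_j(X)\le2j\cdot\mathtt{mst}(X)$.*

*Proof.* For $j\ge n$ this follows from $D\le2\,\mathtt{mst}(X)$, so let $j<n$. Walking around a minimum spanning tree and skipping repeated points gives a cyclic tour of $X$ of length at most $2\,\mathtt{mst}(X)$. The arc of $j$ edges starting at $v$ visits $j$ other points, so its length is at least $\rho_j(v)$. Every edge of the tour belongs to exactly $j$ of these arcs. ∎

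### 4.2. Locating a rank by sampling

The multiset $\{\rho_1(v),\dots,\rho_{2n}(v)\}$ consists of the $n-1$ distances from $v$ and $n+1$ copies of $D$. A uniform element of it can therefore be drawn with at most one query.

> **Rank**$(v,j,g)$  {Finds a value between $\rho_j(v)$ and $\rho_{j+g}(v)$; cf. Lemma 4.2}
>
> 1. If $j\le0$, return $0$.
> 2. Draw $s=\lceil48n(k+g)\ln(10n)/g^2\rceil$ independent uniform elements of $\{\rho_1(v),\dots,\rho_{2n}(v)\}$.
> 3. With $\lambda=s/(2n)$, return the $\lceil\lambda(j+g/2)\rceil$th smallest of them.

**LEMMA 4.2.** *Let $j\le k$ and $1\le g\le n$ be integers.* Rank$(v,j,g)$ *takes time $O(n(k+g)\log n/g^2)$. With probability at least $1-\frac1{25n^2}$, its output lies in $[\rho_j(v),\rho_{j+g}(v)]$.*

*Proof.* The running time and the case $j\le0$ are clear. Let $j\ge1$, and let $Y_t$ count the draws whose index is at most $t$. For $t\in\{j,j+g\}$, this variable is binomial with mean $\lambda t\le\lambda(k+g)$. Hence
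$$\Pr\big[|Y_t-\lambda t|\ge\lambda g/2\big]\le2\exp\Big(-\frac{\lambda g^2}{12(k+g)}\Big)\le\frac1{50n^2}.$$
If neither deviation occurs, then $Y_j<\lambda(j+g/2)<Y_{j+g}$, so the returned element has index in $(j,j+g]$. ∎

### 4.3. The algorithm and the proof of Theorem 1.2

> **SmallK**$(n,k,\varepsilon)$  {Error at most $\varepsilon(\mathtt{cost}(G)+\mathtt{mst}(X))$; cf. Theorem 1.2}
>
> 1. Let $g_1>\dots>g_L$ be the powers of two in $[\sqrt k,n]$, and let $N_i=\lceil32Lkg_i/\varepsilon^2\rceil$.
> 2. Return Resample$(U_1,\dots,U_L;N_1,\dots,N_L)$, where the following value is computed only when requested:
> $$U_i(v)=k\cdot\mathrm{Rank}(v,k-g_i,g_i)+\min\{g_i,k\}\cdot\mathrm{Rank}(v,k,g_i).$$

Since $n\ge k+1\ge2\sqrt k$, we have $1\le L\le1+\log_2n\le n$. Moreover, $g_1>n/2$ and $g_L<2\sqrt k$. The second term of $U_i(v)$ is always positive.

*Proof of Theorem 1.2.* For the analysis, generate all values $U_i(v)$ in advance, independently of the draws made by Resample. This involves at most $2n^2$ calls to Rank. By Lemma 4.2, they all succeed with probability at least $1-\frac2{25}>\frac{11}{12}$. Fix such an outcome.

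*Accuracy.* Write $g=g_i$. The last $\min\{g,k\}$ terms of $c(v)$ are at most $\rho_k(v)$, and the others are at most $\rho_{k-g}(v)$. Thus
$$c(v)\le k\rho_{k-g}(v)+\min\{g,k\}\rho_k(v)\le U_i(v)\le k\rho_k(v)+\min\{g,k\}\rho_{k+g}(v).$$
Sum over $v$, using $\rho_k\le c$, Lemma 4.1, and $\min\{g,k\}(k+g)\le2gk$. This gives
$$U_i(X)\le k\cdot\mathtt{cost}(G)+4gk\cdot\mathtt{mst}(X)\le4gkB,\qquad\text{where }B=\mathtt{cost}(G)+\mathtt{mst}(X).$$
So Lemma 2.1 applies. Overall, the error exceeds $\varepsilon B$ with probability at most $\frac1{12}+\frac14=\frac13$.

*Running time.* We have $N_{i-1}=O(Lkg_i/\varepsilon^2)$ for every $i$, including $i=1$ because $n<2g_1$. By Lemma 4.2, round $i$ takes time
$$O\Big(\frac{Lkg_i}{\varepsilon^2}\cdot\frac{n(k+g_i)\log n}{g_i^2}\Big)=O\Big(\frac{nkL\log n}{\varepsilon^2}\Big(1+\frac k{g_i}\Big)\Big).$$
Now $\sum_i(1+k/g_i)\le L+2\sqrt k$, and the final step of Resample takes time $O(nN_L)=O(nk^{3/2}L/\varepsilon^2)$. Since $L=O(\log n)$, the theorem follows. ∎

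## 5. Lower bounds of $\Omega(n^2/k)$ and $\Omega(\min\{nk^{3/2}/\varepsilon,\ n^2/k\})$

Let $K=k+1$. All metrics in this section come from partitions of $X$ into *clusters*, with distance $\eta$ inside a cluster and $1$ between clusters. We calculate costs at $\eta=0$. Then a cluster of size $s$ contributes $s\cdot\max\{K-s,0\}$ to $\mathtt{cost}(G)$, and $\mathtt{mst}(X)$ is the number of clusters minus one. The ranges of valid outputs that we compare will be strictly separated, so they remain separated for a sufficiently small $\eta>0$.

An algorithm *distinguishes* one input distribution from another if its acceptance probability on the first exceeds that on the second by more than $0.3$. An estimator with success probability $\frac23$ yields such an algorithm whenever the two ranges of valid outputs are disjoint. By averaging over its coins, a distinguishing algorithm may be assumed deterministic.

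### 5.1. The hard instances

Assume $n\ge3K$, and put
$$M=\Big\lfloor\frac{n-K}{2K}\Big\rfloor,\qquad\delta=\lfloor\sqrt K\rfloor,\qquad\gamma=\delta(K-\delta).$$
Then $M\ge1$ and $KM\ge n/5$. Since $\sqrt K/2\le\delta\le K/2$, we also have $\gamma\ge K^{3/2}/4$.

> **Distributions $\mathcal D_0$ and $\mathcal D_1$**, for an integer $1\le r\le M$
>
> 1. Split the first $2KM$ points uniformly at random into $M$ numbered *blocks* of size $2K$. The remaining points, at least $K$ of them, form one fixed cluster.
> 2. Independently, choose $r$ blocks uniformly at random. These blocks and their points are *special*.
> 3. Color each block independently and uniformly with $K$ red and $K$ blue points. In $\mathcal D_1$ only, give each special block $K-\delta$ red and $K+\delta$ blue points instead.
> 4. Make each color class of each block a cluster.

Under both distributions $\mathtt{mst}(X)=2M$. The value of $\mathtt{cost}(G)$ is $0$ under $\mathcal D_0$ and $r\gamma$ under $\mathcal D_1$.

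**LEMMA 5.1 (Main).** *Distinguishing $\mathcal D_0$ from $\mathcal D_1$ takes more than $10^{-6}KM^2/r=\Omega(nM/r)$ queries.*

### 5.2. Few points are revealed

Fix a deterministic algorithm that makes at most $T$ queries. Call a query a *hit* if its two points lie in the same block and are not already connected by a path of earlier hits. The hits form a forest. A point is *revealed* if it is an endpoint of a hit.

**LEMMA 5.2.** *Let $j\ge1$ be an integer with $2j-1\le KM$. Under $\mathcal D_0$, the probability of at least $j$ hits is at most $\big(\frac{4eT}{jM}\big)^j$.*

*Proof.* Suppose we are told the times of the first $j$ hits and the answers to them. Then we can replay the algorithm up to the $j$th hit, because every other query can be answered as follows.

- If it involves the fixed cluster, the answer is known in advance.
- If its points are connected by earlier hits, they share a block. They share a cluster exactly when an even number of hits on the connecting path had answer $1$.
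- Otherwise its points lie in different blocks, since the query is not a hit. The answer is $1$.

Consequently, the first $j$ hits form one of at most $\binom Tj2^j$ forests, from a list that depends only on the algorithm.

Fix one of these forests. It has $j$ edges and at most $2j$ vertices. Root its trees, and expose the blocks of its vertices one at a time, parents before children. Before each step, at least $2KM-(2j-1)\ge KM$ places in the blocks are vacant. So each of the $j$ non-root vertices lands in its parent's block with conditional probability at most $2K/(KM)=2/M$.

All edges of this forest therefore lie inside blocks with probability at most $(2/M)^j$. A union bound, with $\binom Tj\le(eT/j)^j$, completes the proof. ∎

### 5.3. Proof of Lemma 5.1

Suppose $T\le10^{-6}KM^2/r$. Call a run *long* if it reveals more than $K/200$ special points.

*Long runs are rare under $\mathcal D_0$.* Take $j=\lceil KM/(4000r)\rceil$. Then $2j-1\le KM$ and $4eT/(jM)<0.1$. By Lemma 5.2, the probability of $j$ or more hits is at most $0.1$.

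A run with fewer hits reveals at most $2(j-1)<KM/(2000r)$ points. Under $\mathcal D_0$, the choice of special blocks is independent of the partition and the colors, and hence of the run. Conditioned on such a run, each revealed point is special with probability $r/M$, so the expected number of revealed special points is below $K/2000$. By Markov's inequality, the run is long with conditional probability at most $0.1$. Altogether,
$$\Pr_{\mathcal D_0}[\text{long}]\le0.2.\tag{5.1}$$

*The other runs carry little information.* Fix the blocks, the choice of special blocks, and the colors in all other blocks. These data have the same distribution under $\mathcal D_0$ and $\mathcal D_1$.

Simulate the algorithm, reading the color of a special point only when it becomes revealed. This suffices, because both endpoints of a query inside a block are revealed by that query or earlier. Abort rather than read more than $K/200$ colors, so that exactly the long runs are aborted. The colors read so far determine the next point to be read, and the full sequence determines the outcome. Let $P_0$ and $P_1$ be the two distributions of this sequence.

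Suppose $a$ red and $b$ blue points have been read in the block of the next point. The probabilities that this point is red under $\mathcal D_0$ and $\mathcal D_1$ are, respectively,
$$p=\frac{K-a}{2K-a-b}\qquad\text{and}\qquad q=\frac{K-\delta-a}{2K-a-b}.$$
Using $\ln x\le x-1$ and $a,b\le K/2$, the divergence of this step is
$$q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}\le\frac{(p-q)^2}{p(1-p)}=\frac{\delta^2}{(K-a)(K-b)}\le\frac4K.$$
There are at most $K/200$ steps, so the chain rule gives $\mathrm{KL}(P_1\|P_0)\le\frac1{50}$. By Pinsker's inequality, the total variation distance is at most $0.1$. Averaging over the fixed data and using (5.1), we obtain
$$\Pr_{\mathcal D_0}[\text{accept}]\le\Pr_{\mathcal D_0}[\text{accept and not long}]+0.2\le\Pr_{\mathcal D_1}[\text{accept}]+0.3.\qquad∎$$

### 5.4. Proofs of Theorems 1.3 and 1.4

When the claimed bound is only linear, we use the *outlier instances*, as in [10]. The first is a single cluster, with $\mathtt{cost}(G)=\mathtt{mst}(X)=0$. In the second, a uniformly random point is split off, so $\mathtt{cost}(G)\ge k$ and $\mathtt{mst}(X)=1$. A run of $T$ queries on the first instance touches at most $2T$ points, and it changes only if one of them is the outlier. Distinguishing the two therefore takes $\Omega(n)$ queries.

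*Proof of Theorem 1.3.* For any $\alpha$, the valid outputs for zero cost and for a given positive cost are strictly separated. If $n\ge3K$, Lemma 5.1 with $r=1$ gives the bound $\Omega(nM)=\Omega(n^2/k)$. Otherwise $n^2/k=O(n)$, and the outlier instances suffice. ∎

*Proof of Theorem 1.4.* First suppose that $n\ge3K$ and $\gamma>8\varepsilon$. Take $r=\lfloor8\varepsilon M/\gamma\rfloor+1$, so that $r\le M$ and $r\gamma>8\varepsilon M$. A valid output is at most $2\varepsilon M$ under $\mathcal D_0$. Under $\mathcal D_1$ it is at least $(1-\varepsilon)r\gamma-2\varepsilon M>2\varepsilon M$. Hence Lemma 5.1 applies, and it gives the claimed bound because
$$\frac Mr\ge\frac12\min\Big\{\frac{\gamma}{8\varepsilon},\,M\Big\}=\Omega\Big(\min\Big\{\frac{k^{3/2}}\varepsilon,\ \frac nk\Big\}\Big).$$

If $n<3K$ or $\gamma\le8\varepsilon$, the claimed bound is $O(n)$, and we use the outlier instances. The only valid output on the first is $0$. On the second, a valid output is at least $(1-\varepsilon)k-\varepsilon$, which is positive because $\varepsilon\le\frac12$ and $(k,\varepsilon)\ne(1,\frac12)$. ∎

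Both bounds also hold for the expected number of queries. Stopping an algorithm at $100$ times its bound on that expectation changes each acceptance probability by at most $0.01$, and $\frac13-0.02>0.3$.

## REFERENCES

[1] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011. arXiv:1011.1263.

[2] A. Azarmehr and S. Behnezhad. Metric TSP in sublinear time: Breaking two approximation. arXiv:2611.04283, 2026.

[3] M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler. Facility location in sublinear time. *ICALP*, pp. 866–877, 2005.

[4] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences*, 7(4):448–461, 1973.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] F. Chazal, D. Cohen-Steiner, and Q. Mérigot. Geometric inference for probability measures. *Foundations of Computational Mathematics*, 11(6):733–751, 2011.

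[7] S. Chechik, E. Cohen, and H. Kaplan. Average distance queries through weighted samples in graphs and metric spaces: High scalability with tight statistical guarantees. *APPROX/RANDOM*, 2015. arXiv:1503.08528.

[8] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[9] A. Czumaj and C. Sohler. Estimating the weight of metric minimum spanning trees in sublinear time. *SIAM Journal on Computing*, 39:904–922, 2009.

[10] A. Czumaj and C. Sohler. Sublinear time approximation of the cost of a metric $k$-nearest neighbor graph. *SIAM Journal on Computing*, 2024. Preliminary version in *SODA*, pp. 2973–2992, 2020.

[11] R. W. Floyd and R. L. Rivest. Expected time bounds for selection. *Communications of the ACM*, 18(3):165–172, 1975.

[12] N. J. Gordon, D. J. Salmond, and A. F. M. Smith. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proceedings F*, 140(2):107–113, 1993.

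[13] L. J. Guibas, Q. Mérigot, and D. Morozov. Witnessed $k$-distance. arXiv:1102.4972, 2011.

[14] M. H. Hansen and W. N. Hurwitz. On the theory of sampling from finite populations. *Annals of Mathematical Statistics*, 14(4):333–362, 1943.
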